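# Hierarchical e-Clustering of Concentric Spherical Normal Classes: Consistency Near the Information Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hierarchical e-clustering method of Székely and Rizzo (2005) is intended for classes that differ in distribution even when their centers agree. We prove that the unmodified greedy algorithm recovers such classes in the spherical normal model. Suppose that $n$ observations in $\mathbb R^d$ come from a fixed number of classes of comparable size, with a common center and relative variance gaps of order $\delta=O(1)$. For every exponent $0<\alpha<2$, the fraction misclassified is, with high probability, at most $(\delta^2\min(n,d))^{-1/3}$ times a power of $\log(nd)$, up to a constant. Thus, for $d\le n\le d^{O(1)}$, the method is consistent once $\delta$ exceeds $d^{-1/2}$ by a fixed power of $\log d$. No procedure is consistent when $\delta=O(d^{-1/2})$. We also prove exact recovery for larger gaps, and a lower bound on the errors of Ward's method for two classes. The main tool is a change of measure that bounds the effect of greedy selection on cluster centroids.

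**Keywords:** Cluster analysis; Energy distance; Hierarchical classification; High dimensional data; Ward's minimum variance method.

## 1. Introduction

This paper concerns the recovery of classes that share a center. Székely and Rizzo (2005) extended Ward's method by replacing squared Euclidean distance with a power $0<\alpha<2$. The resulting e-distance distinguishes any two distributions with finite moments of order $\alpha$. In their simulation with nearly concentric normal classes, variance ratio 4, $n=100$ and $d=50$, the corrected Rand index was 0.98 for e-clustering and 0.07 for Ward's method.

Their consistency argument concerns the distance between two samples whose membership is given. It does not show that the algorithm ever forms those samples. Each cluster is the result of many irreversible choices made from the same data, and cannot be treated as a random sample.

Recovery theorems for Ward's method use separated centers (Großwendt, Röglin, and Schmidt 2019; Zhao, Hao, and Rashtchian 2020) or the concentration of individual distances in growing dimension (Borysov, Hannig, and Marron 2014; Kimes, Liu, Hayes, and Marron 2017). França, Rizzo, and Vogelstein (2021) relate the energy criterion to kernel $k$-means and study local optimization.

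Concentric classes can be separated by other methods, such as those of Arora and Kannan (2005) and Sarkar and Ghosh (2020). Couillet and Benaych-Georges (2016) show that kernel spectral clustering can detect relative variance gaps of order $d^{-1/2}$ when $n$ is proportional to $d$. We know of no comparable result for the greedy e-clustering algorithm.

The difficulty is that a relative variance gap $\delta$ produces a between-within contrast of order $\delta^2$, while single distances fluctuate by order $d^{-1/2}$. Comparing individual distances therefore takes us only to $\delta\approx d^{-1/4}$. Below that value two mechanisms operate in succession. First, the classes coalesce at different heights of the dendrogram, and nearly every small cluster finds a partner in its own class before a large foreign cluster can absorb it. Second, when clusters have grown past size $1/\delta$, the between-within contrast keeps the classes apart.

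For the model in Section 2.1 we obtain:

- an error bound for every $0<\alpha<2$, which for $d\le n\le d^{O(1)}$ gives consistency within logarithmic factors of the information limit $d^{-1/2}$ (2.2),
- exact recovery when $\delta$ exceeds constant multiples of $(\log(nd)/d)^{1/4}$ and $1/n$ (2.3),
- failure of exact recovery by Ward's method in that range, for two classes (2.4).

The first is the main result. It is proved in Section 3, with the probability estimates in the Appendix.

We use the following notation. Clusters are sets of indices of the observations $\mathbf x_1,\dots,\mathbf x_n$. Clusters $A,B$ have sizes $a,b$ and centroids $\overline A,\overline B$, and $m=ab/(a+b)$. Positive and negative parts are written $s^+,s^-$. Throughout, $n,d\ge2$ and
$$L=\log(nd),\qquad \theta=\sqrt{L/d}.$$
The constants $C,C_1,c_1,\dots$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on the model constants $\alpha,k,C_0$ below. The value of $C$ may change from line to line.

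## 2. Recovery of Concentric Classes

### 2.1 Cluster Distance and Model

Let $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^\alpha$. For disjoint clusters put $\mathbf v=\sqrt m\,(\mathbf 1_A/a-\mathbf 1_B/b)$, so that $\sum v_i=0$, $\|\mathbf v\|_2=1$ and $\|\mathbf v\|_1=2\sqrt m$. We work with half the e-distance,
$$h(A,B)=\tfrac12e^{(\alpha)}(A,B)=-\tfrac12\sum_{i,j}v_iv_jD_{ij}.\tag{1}$$
Starting from singletons, the algorithm $\mathcal E^{(\alpha)}$ merges a pair minimizing (1), with ties resolved by a fixed ordering of pairs. Ward's method is $\mathcal E^{(2)}$.

Merge heights are nondecreasing (Székely and Rizzo 2005, Sections 2.4 and 2.5), so we regard height as time. The partition at time $h$ results from all merges of height at most $h$. Any two of its clusters are at distance greater than $h$.

**Model.** There are $k\ge2$ classes, each containing at least $n/C_0$ objects. Object $i$ belongs to class $p(i)$. The observations are independent and spherical normal, with a common mean. Translation and scaling do not affect the partitions, so we write
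$$\mathbf x_i\sim N_d(0,r_{p(i)}I/d),\qquad r_1=1,\qquad \delta\le r_{p+1}-r_p\le C_0\delta,\qquad 0<\delta\le C_0 .$$
Let $\mathrm{Err}$ be the fraction misclassified by the $k$-cluster partition, under the best one-to-one matching of clusters to classes. A cluster is *pure* if it lies in one class.

Let $X$ be the matrix with columns $\mathbf x_i$. For $\mathbf u,\mathbf w\in\mathbb R^n$ define
$$\Delta(\mathbf u,\mathbf w)=\langle X\mathbf u,X\mathbf w\rangle-\sum_i r_{p(i)}u_iw_i,\qquad \|\mathbf u\|_*=\|\mathbf u\|_2+\theta\|\mathbf u\|_1 .$$

**Lemma 1.** *With probability at least $1-e^{-3L}$, for all $\mathbf u,\mathbf w$,*
$$\Big|\|X\mathbf u\|-\Big(\sum_i r_{p(i)}u_i^2\Big)^{1/2}\Big|\lesssim\theta\|\mathbf u\|_1,\qquad
|\Delta(\mathbf u,\mathbf w)|\lesssim\theta\big(\|\mathbf u\|_1\|\mathbf w\|_*+\|\mathbf u\|_*\|\mathbf w\|_1\big).\tag{2}$$

The proof is in the Appendix. When $\theta\lesssim1$, (2) gives $\|\mathbf x_i\|^2=r_{p(i)}+O(\theta)$ and $\langle\mathbf x_i,\mathbf x_j\rangle=O(\theta)$ for $i\ne j$.

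### 2.2 Statistical Consistency

**Theorem 1.** *Let $0<\alpha<2$. In the model of Section 2.1, with probability at least $1-1/(nd)$, the algorithm $\mathcal E^{(\alpha)}$ satisfies*
$$\mathrm{Err}\le\frac{C\log^{30}(nd)}{\big(\delta^2\min(n,d)\big)^{1/3}} .$$

The following standard bound shows that the dependence on $d$ in the resulting consistency condition is optimal up to logarithms.

**Proposition 1.** *Suppose that the labels are independent and uniform, $\delta^2d\le C_0$, and $n\to\infty$. Every procedure, even one given the center and the variances, has $\mathrm{Err}\gtrsim1$ with probability tending to one.*

*Proof.* The Hellinger affinity of the first two class distributions is
$$\big(2\sqrt{r_1r_2}/(r_1+r_2)\big)^{d/2}\ge e^{-Cd\delta^2}.$$
Hence the Bayes error for one observation is bounded below. By the law of large numbers, the sum of the $n$ conditional Bayes errors is $\gtrsim n$ with probability tending to one. Given the data, the labels are independent. Apply Hoeffding's inequality to each of the $k!$ matchings. □

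**Corollary 1.** *Let the labels be independent and uniform, $d\le n\le d^{O(1)}$, $\delta=d^{-\kappa}$ with fixed $\kappa\ge0$, and $d\to\infty$. If $\kappa<1/2$, then $\mathrm{Err}\to0$ in probability for $\mathcal E^{(\alpha)}$, for each $0<\alpha<2$. If $\kappa\ge1/2$, no procedure has this property.*

*Proof.* Condition on the labels and apply Theorem 1. The converse is Proposition 1. □

### 2.3 Exact Recovery

For larger gaps there is an elementary argument, which does not need normality. Put
$$f(t)=t^{\alpha/2},\qquad \beta_p=f(2r_p)/2 .$$
The differences $\beta_{p+1}-\beta_p$ are positive and of order $\delta$.

**Theorem 2.** *Let $0<\alpha<2$, with class sizes and numbers $r_p$ as in Section 2.1. There is a constant $C$ such that $\mathrm{Err}=0$ whenever $n\delta\ge C$ and*
$$\vartheta:=\max_{i\ne j}\big|\|\mathbf x_i-\mathbf x_j\|^2-r_{p(i)}-r_{p(j)}\big|\le\delta^2/C .$$
*In the normal model, the last condition follows from (2) if $\delta^2/\theta$ exceeds a sufficiently large constant.*

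*Proof.* Let $\Gamma_{pp'}=f(r_p+r_{p'})-\beta_p-\beta_{p'}$. Then $\Gamma_{pp}=0$, and $f''<0$ gives $\Gamma_{pp'}\gtrsim\delta^2$ for $p\ne p'$. If $A,B$ are pure, in classes $p,p'$, then
$$h(A,B)=\frac{b\beta_p+a\beta_{p'}}{a+b}+m\Gamma_{pp'}+O(\vartheta m).\tag{3}$$
Consider the first merge with $p<p'$, and suppose that more than k clusters are present before it. Take $C$ large relative to a small constant $c_1$.

If $A$ is not a whole class, it has a partner at distance at most $\beta_p+O(\vartheta a)$. Comparison with (3) gives $1/\delta+b\le c_1(a+b)$. In particular $B$ is not a whole class.

Whether or not $A$ is whole, we thus have $a\gtrsim a+b$ and $a\delta\ge1/(2c_1)$. By (3), $h(A,B)-\beta_{p'}\gtrsim\delta^2b$. If $B$ were not whole, it would have a closer partner, at distance at most $\beta_{p'}+O(\vartheta b)$.

Therefore both are whole, and $h(A,B)-\beta_1\gtrsim\delta^2n$. Some other class is still divided, and offers a merge of height at most $\beta_k+O(\vartheta n)$. This is smaller, a contradiction. □

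**Remark 1.** A difference of means of bounded length in the original coordinates contributes $O(\theta)$ to $\vartheta$. Theorem 2 therefore gives exact recovery with high probability in Problem 1 of Székely and Rizzo (2005, Section 3.3), when $n$ and $d/\log n$ are sufficiently large.

### 2.4 Comparison with Ward's Minimum Variance Method

**Theorem 3.** *In the model of Section 2.1, let $k=2$, $\alpha=2$ and $\delta\ge C\theta$ for a sufficiently large $C$. With probability at least $1-1/(nd)$,*
$$\mathrm{Err}\gtrsim\min\big(1,\ \delta\sqrt{d/(nL)}\big).$$

*Proof.* Assume (2). By Bernstein's inequality we may also assume that $|\Delta(\mathbf u,\mathbf w)|\lesssim\theta$ whenever each of $\mathbf u,\mathbf w$ is a coordinate vector or a class indicator scaled to unit length.

Suppose that the last two clusters $A,B$, matched to classes 1 and 2, contain $t\le c_1n$ errors. The entries of their vector $\mathbf v$ have magnitude of order $n^{-1/2}$. Thus $\sum r_{p(i)}v_i^2\le r_2-2c_2\delta$, with $c_2$ independent of the small constant $c_1$. Write $\mathbf v$ as a vector constant on each class plus a vector supported on the errors. With $z=\theta t/\sqrt n$ we obtain
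$$h(A,B)=\|X\mathbf v\|^2\le r_2-2c_2\delta+O(\theta+z+z^2).$$

A class 2 singleton that joins a cluster of size $g$, containing $g_1$ objects of class 1, does so at height
$$r_2-\frac{\delta g_1}{g(g+1)}+O(\theta).$$
This is at least $r_2-c_2\delta-O(\theta)$ unless $g_1\ge1$ and $g<1/c_2$. At most $t/c_2$ merges inside $B$ are of the latter kind. For small $c_1$, some class 2 object of $B$ therefore makes its first merge at height at least $r_2-c_2\delta-O(\theta)$. Monotonicity of heights gives $\delta\lesssim\theta+z+z^2$, and hence $z\gtrsim\delta$. □

For example, fix $\delta$, and let $n\to\infty$ with $nL\le d$. With probability tending to one, e-clustering makes no errors and Ward's method misclassifies a fixed positive fraction.

## 3. Growth of the Clusters: Proof of Theorem 1

### 3.1 Reductions and Basic Estimates

Put $K=\delta\sqrt{\min(n,d)}$. The theorem is trivial unless $L$ is large and $K\ge L^{20}$. By Theorem 2 we may also assume $\delta^2\lesssim\theta$. We work on the event (2).

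Let $\gamma=f'(2)$, and set
$$q=K^{2/3}/\delta,\quad Q=qL^2,\quad \xi=\frac{\gamma}{10\sqrt d},\quad \Lambda=\theta L,\quad H=\theta L^2,$$
$$\eta(b)=\theta^2L^2b+\delta\theta\sqrt b,\qquad \Omega=L^9\delta^2nK^{-2/3}.$$
Since $\theta\le\delta\sqrt L/K$ and $\delta\lesssim\theta/\delta$, we have
$$\delta\lesssim\sqrt L/K,\qquad \theta Q\le L^{-4},\qquad \eta(Q)\le\theta/L,\qquad H\le\delta/L.\tag{4}$$
Note that $\xi$ is a constant multiple of $\theta/\sqrt L$, and that $\Omega\ge\max(L^9,\theta^2n)$.

From now on pairs are named so that $b\le a$. An object is on the smaller side of at most $\log_2n$ merges, so
$$\sum_{\text{merges}}\eta(b)\lesssim(\theta^2L^2+\delta\theta)nL\lesssim\Omega.\tag{5}$$

Choose an increasing function $\phi$ with $\phi'(t)^2=-f''(2t)/2$. This is where $\alpha<2$ is needed. Put $\phi_i=\phi(\|\mathbf x_i\|^2)$, and let $\phi_B$ be the mean of these values on $B$. Define the *level* of a cluster, and the *interaction* and *contrast* of a pair, by
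$$T_B=\frac1b\Big(\sum_{i\in B}\tfrac12f(2\|\mathbf x_i\|^2)+\gamma\sum_{i\ne j\in B}\langle\mathbf x_i,\mathbf x_j\rangle\Big),$$
$$J=2\gamma m\langle\overline A,\overline B\rangle,\qquad \sigma=m(\phi_A-\phi_B)^2 .$$
Always $\sigma\lesssim\delta^2b$, and $\sigma\lesssim\theta^2b$ if $A\cup B$ is pure. Writing $\bar\beta,\bar r$ for the means of $\beta_{p(i)},r_{p(i)}$ on $B$, we have
$$T_B=\bar\beta+\gamma\big(b\|\overline B\|^2-\bar r\big)+O(\theta).\tag{6}$$

The next lemma is a Taylor expansion of the kind used for kernel matrices by El Karoui (2010).

**Lemma 2.** *For all disjoint $A,B$,*
$$h(A,B)=\frac{bT_A+aT_B}{a+b}-J+\sigma+O(\eta(b)),\qquad T_{A\cup B}=\frac{aT_A+bT_B}{a+b}+J.\tag{7}$$

*Proof.* Expansion about the midpoint gives, for $t,t'$ near 1,
$$f(t+t')=\tfrac12f(2t)+\tfrac12f(2t')+(\phi(t)-\phi(t'))^2+O(|t-t'|^4).$$
Since $\delta^4\lesssim\theta^2$, for $i\ne j$ we obtain
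$$D_{ij}=\tfrac12f(2\|\mathbf x_i\|^2)+\tfrac12f(2\|\mathbf x_j\|^2)+(\phi_i-\phi_j)^2-2f'(r_{p(i)}+r_{p(j)})\langle\mathbf x_i,\mathbf x_j\rangle+O(\theta^2).$$
Substitute in (1). The remainder contributes $O(\theta^2m)$. By (2), applied to each pair of classes, replacing the values of $f'$ by $\gamma$ contributes $O(\delta\theta\sqrt m+\delta\theta^2m)$. The remaining terms give the first formula. The second follows from the definition of $T$. □

The *slack* of $B$ at time $h$ is $s_B=T_B-h$. At the time when $A$ and $B$ merge, (7) becomes
$$\frac{bs_A+as_B}{a+b}+\sigma=J+O(\eta(b)),\qquad s_{A\cup B}=s_A+s_B+\sigma+O(\eta(b)).\tag{8}$$

For arbitrary subsets, (2) allows an interaction of order $\theta\sqrt b$, which is too large for our purpose. The clusters actually formed satisfy a better bound. Put $Y_B=(T_B-\beta_p)^+$ if $B$ is pure of class $p$, and $Y_B=(T_B-\beta_1)^++\delta$ otherwise.

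**Lemma 3 (Selection Bound).** *Outside a further event of probability $e^{-3L}$, any two clusters in the same partition of the hierarchy satisfy*
$$J\le C\sqrt{b/a}\,\big(\theta+L^{-2}Y_B\big)+C\eta(b).\tag{9}$$

We also need a supply of positive interactions.

**Lemma 4.** *Outside a further event of probability $e^{-3L}$, every family of at least $CQL$ disjoint nonempty sets, each of size at most $Q$, contains a pair with $\sqrt{ab}\,\langle\overline A,\overline B\rangle\ge d^{-1/2}$.*

Both lemmas are proved in the Appendix. Given their conclusions, the rest of the argument is deterministic.

### 3.2 Small Clusters

**Proposition 2.** *One can mark at most $QL^5$ objects so that the following holds. Call a cluster of the hierarchy* regular *if it has size at most $Q$ and contains no marked object. Every regular cluster is pure. If its class is $p$, it merges by time $\beta_p+H$, has level at most $\beta_p+2H$, and has slack at least $2\xi$ throughout its life. Two regular clusters that merge belong to the same class.*

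*Proof.* Define the *type* of a cluster to be the least class it meets. By (3), with $\vartheta=O(\theta)$, all clusters of type at least $p$ are singletons through time $\beta_p-\Lambda/2$. A pure cluster of class $p$ and a singleton of a higher class are at distance at least
$$\tfrac12(\beta_p+\beta_{p+1})-O(\theta)>\beta_p+H.$$
Consequently every cluster of type $p$ is pure through time $\beta_p+H$.

*Marking.* At each time $h_j=\beta_p-\Lambda/2+j\xi\le\beta_p+H$, $j\ge0$, mark one object in every cluster of type $p$ that has size at most $Q$ and slack less than $3\xi$.

Fewer than $CQL$ of these clusters can have sizes in one dyadic range. Otherwise Lemma 4 gives a pair with $J\ge0.9\gamma/\sqrt d=9\xi$. By (4) and (7), this pair is at distance less than $h_j$, which is impossible. There are $O(L)$ size ranges and $O(L^{5/2})$ times, so at most $QL^5$ objects are marked in all.

In the next three steps we consider regular clusters of type $p$ at times at most $\beta_p+H$. They are pure, and their subclusters are regular.

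*Lower bound on slack.* Through time $h_0$ these clusters are singletons, with slack at least $\Lambda/2-O(\theta)$. At time $h_j$ each has level at least $h_j+3\xi$. By (8), a merge of two such clusters during $(h_j,h_j+\xi]$ produces a level of at least
$$2(h_j+3\xi)-(h_j+\xi)-O(\theta/L)\ge h_j+3\xi.$$
The bound thus persists through the interval, and the slack is always at least $2\xi$.

*Upper bound on slack.* Consider any merge whose smaller member satisfies $b\le Q$, $Y_B\le2H$ and $s_B\ge2\xi$. With $\rho=\sqrt{b/a}$, formulas (8) and (9) give
$$\rho^2s_A+s_B+\sigma\le C\theta\rho+\xi/2,\qquad\text{and hence}\qquad s_A\le C\theta^2/\xi.\tag{10}$$
We claim that our clusters have slack at most $\Lambda$ from time $h_0$ on. This holds for singletons. If it holds for both members of a merge, then $Y_B\le H+\Lambda\le 2H$, so (10) applies. As $s_A>0$, it gives $s_B+\sigma\lesssim\theta$. The new slack is therefore $O(\theta\sqrt L)\le\Lambda$, proving the claim.

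*Growth.* The two bounds show that after time $h_0$ no such cluster lasts for a time $\Lambda$. By induction, one that is present at time $h_0+j\Lambda$ has at least $2^j$ objects. Since $2^{\lfloor L\rfloor}>Q$, none is left at time $\beta_p+H$.

Every later cluster of type $p$ contains a cluster of type $p$ present at that time, and so is not regular. All the assertions follow. □

### 3.3 Mixing of the Classes

For a partition in the hierarchy, let
$$\Psi=\sum_B\sum_{i\in B}(\phi_i-\phi_B)^2,\qquad Z=\sum_Bs_B^-,\qquad P=\sum_B(T_B-\beta_k-\delta)^+ .$$
Each merge increases $\Psi$ by its contrast $\sigma$. Put $h^*=\beta_k+H$.

Call a regular cluster *light* if its size is at most $q$. A merge is *minor* if at least one member is light, and *major* otherwise. A cluster that is not light has a marked object or more than $q$ objects. Therefore
$$N_*=QL^5+n/q$$
bounds the number of nonlight clusters at any time. It also bounds the number of minimal nonlight clusters, and hence the number of major merges. From the definitions and $\delta^2n\ge K^2$,
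$$\delta N_*+\delta^2Q^2L^5\lesssim\Omega.\tag{11}$$

**Proposition 3.** *At all times $P\lesssim\Omega$. At time $h^*$ there are at most $N_*$ clusters, and $\Psi+Z\lesssim\Omega$.*

*Proof.* No regular cluster remains at time $h^*$, which gives the count.

Initially $P=0$. In the second formula of (7), the weight of $T_B$ is at most $1/2$. Also $Y_B\le(T_B-\beta_k-\delta)^++O(\delta)$. Thus (9), with $L$ large, shows that any merge increases $P$ by $O(\delta+\eta(b))$.

A minor merge does not increase $P$. To see this, note that it takes place by time $h^*$. If $B$ is light, (9) and (10) give $s_A\le\Lambda$ and $J\le C\theta$. If $A$ is light, then $s_A>0$ and $b\le q$. Since $Y_B\le s_B^++O(\delta)$, formulas (8) and (9) bound both $s_B$ and $J$ above by $C(\theta+\delta L^{-2})$. In either case
$$T_{A\cup B}\le\max(T_A,T_B)+J\le\beta_k+\delta.$$
Summing over major merges and using (5) and (11) gives $P\lesssim\Omega$.

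We have $\Psi=Z=0$ at time $\beta_1-\Lambda/2$. Between merges, $Z$ grows at rate at most $N_*$, because light clusters have positive slack. Up to time $h^*$ this contributes $O(\delta N_*)$. By the second formula of (8), a merge increases $\Psi+Z$ by at most
$$U+O(\eta(b)),\qquad U=(\sigma-s_A^--s_B^-)^+ .$$
There are four cases.

1. The merge is major. By (8), $\sigma-s_A^--s_B^-\le J-s_B^+/2+O(\eta(b))$. Applying (9) with $Y_B\le s_B^++O(\delta)$ gives $U\lesssim\delta+\eta(b)$.
2. A light cluster joins a cluster of size greater than $Q$. In (10) we have $\rho\le1/L$ and $s_B\ge2\xi$, so $\sigma\le s_A^-$ and $U=0$.
3. A light cluster joins a regular cluster. The union is pure, so $U\lesssim\theta^2b$.
4. A light cluster $F$ joins a cluster of size at most $Q$ containing a marked object. Here $U\lesssim\delta^2|F|$. Charge $|F|$ to that object. Its total charge is at most $2Q$, so these merges contribute $O(\delta^2Q^2L^5)$.

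By (5) and (11), the total is $O(\Omega)$. □

### 3.4 The Final Merges

Let $N_0$ be the number of clusters at time $h^*$. Write $\Psi_N$ for the value of $\Psi$ on the $N$-cluster partition, and $h_N$ for the height of the next merge. We show that
$$\Psi_k\lesssim L^{21}\Omega.\tag{12}$$
If $N_0\le k$, this follows from Proposition 3, since merges only increase $\Psi$. Suppose that $N_0>k$.

By Proposition 3 and (11), the sum $\sum_B(T_B-h^*)$ is at least $-C\Omega$ when $N=N_0$, and at most $C\Omega$ for every $N\le N_0$. By (7), a merge changes it by $\sigma-(h_N-h^*)+O(\eta(b))$. Summing and using (5), we obtain
$$\Psi_N\le V_N:=C_1\Omega+\sum_{j=N+1}^{N_0}(h_j-h^*)$$
for a sufficiently large $C_1$.

Label each cluster $B$ by a class $p$ for which $\phi(r_p)$ is nearest to $\phi_B$, and put $\psi_B=\sqrt b\,(\phi_B-\phi(r_p))$. Then
$$\sum_B\psi_B^2\le\sum_B\sum_{i\in B}\big(\phi_B-\phi(r_{p(i)})\big)^2\le2\Psi_N+O(\theta^2n).\tag{13}$$
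In particular $\sum_B\psi_B^2\le3V_N$. We bound $h_N$ by exhibiting an available merge.

*Suppose that $N\ge L^3$.* At least $N/4$ clusters satisfy
$$\psi_B^2\le12V_N/N,\qquad T_B\le\beta_k+\delta+4P/N,\qquad b\le4n/N .$$
Group them by label, by $\log b$ to within $L^{-1/2}$, and by $\psi_B$ to within $\sqrt{V_N/(NL)}$. There are $O(L^2)$ groups, so one has $M\gtrsim N/L^2$ members, and $M\ge2$. Every pair in this group has
$$\sigma\le\big(\psi_A\sqrt{b/a}-\psi_B\big)^2\lesssim V_N/(NL).$$
By (6), the vectors $\sqrt b\,\overline B$ in the group have squared lengths $O(1+P/N)$. The squared length of their sum is nonnegative, so some pair satisfies
$$-J\le C(1+P/N)/(M-1)\lesssim\Omega/N.$$
Also $\delta+\eta(b)\lesssim\Omega/N$. Formula (7) now gives
$$h_N-h^*\lesssim(\Omega+V_N/L)/N.\tag{14}$$

*Suppose that $k<N<L^3$.* Among the $k+1$ clusters with smallest $\psi_B^2$, two have the same label. By the Cauchy–Schwarz inequality, their contrast is at most $\psi_A^2+\psi_B^2\le6V_N/(N-k)$. By (2) and (6), the other terms of (7) total $O(1+\theta^2n+\eta(n))=O(\Omega)$. Thus
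$$h_N-h^*\le C\Omega+6V_N/(N-k).\tag{15}$$

We have $V_{N-1}=V_N+h_N-h^*$. Iterating (14) keeps $V_N=O(L\Omega)$ until fewer than $L^3$ clusters remain. Since $\prod_{j\le L^3}(1+6/j)\lesssim L^{18}$, iterating (15) then proves (12).

Finally, take $N=k$ in (13), which holds for every partition. Each object whose cluster has the wrong label contributes $\gtrsim\delta^2$ to the middle sum. The fraction of such objects is therefore
$$O\big(L^{21}\Omega/(\delta^2n)\big)=O(L^{30}K^{-2/3}).$$
If this fraction is less than $1/C_0$, every class occurs as a label, and the labels form a one-to-one matching. Otherwise the asserted bound is trivial after increasing $C$. The exceptional events have total probability at most $3e^{-3L}\le1/(nd)$. This proves Theorem 1. □

## 4. Summary

For concentric spherical normal classes with comparable sizes and variance gaps, the greedy e-clustering algorithm is consistent once $\delta^2\min(n,d)$ exceeds a fixed power of $\log(nd)$. When $d\le n\le d^{O(1)}$, it needs, up to logarithms, no more separation than a classifier that knows the populations. This includes the range between $d^{-1/2}$ and $d^{-1/4}$, where the between-within contrast is smaller than the fluctuation of a single distance.

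Several questions remain. The logarithmic exponent has not been optimized, and Theorem 1 gives no numerical guarantee at ordinary sample sizes. Below the range of Theorem 2 we prove a vanishing error fraction, not exact recovery. We do not claim that the dependence on $n$ is sharp when $n<d$. For Ward's method, Theorem 3 gives a constant error fraction only when $n\lesssim\delta^2d/L$.

## APPENDIX

**Proof of Lemma 1.** We use the matrix deviation inequality of Liaw, Mehrabian, Plan, and Vershynin (2017). If $G$ is a $d\times n$ standard normal matrix and $\mathcal T\subset\mathbb R^n$ is bounded, then with probability at least $1-e^{-t^2}$,
$$\sup_{\mathbf u\in\mathcal T}\big|\|G\mathbf u\|-\sqrt d\,\|\mathbf u\|_2\big|\le C\big(w(\mathcal T)+t\sup_{\mathbf u\in\mathcal T}\|\mathbf u\|_2\big),$$
where $w$ is Gaussian width. The unit $\ell_1$ ball has width $O(\sqrt{\log n})$. Taking $t^2=3L$ and rescaling the columns proves the first bound.

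It follows that $|\Delta(\mathbf u,\mathbf u)|\lesssim\theta\|\mathbf u\|_1\|\mathbf u\|_*$. Scale so that $\|\mathbf u\|_*=\|\mathbf w\|_*=1$, and apply this to $\mathbf u\pm\mathbf w$. Polarization gives the second bound. □

The proof of Lemma 3 uses the following fact. Suppose that $B$ belongs to a partition of the hierarchy. If all distances between $B$ and its complement increase and the other distances are unchanged, then the hierarchy up to that partition is unchanged. Indeed, the only candidate merges affected are those across the boundary of $B$. Their costs increase, and none was chosen.

This is a form of outer consistency (Ackerman, Ben-David, and Loker 2010). Gao, Bien, and Witten (2024) also translate clusters while preserving their merge history, for the purpose of selective inference. Here a random translation lets us sum over the clusters that occur, instead of over all subsets.

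**Proof of Lemma 3.** Put $\varepsilon=L^{-2}$, and let $c_1$ be a small constant. If $\theta\sqrt b>c_1\varepsilon$, then (2) gives $|J|\lesssim\theta\sqrt b+\theta^2b\lesssim\eta(b)$. We may therefore fix disjoint index sets $A,B$ with $b\le a$ and $\theta\sqrt b\le c_1\varepsilon$. Define
$$\omega=\sum_{i\in B}r_{p(i)}^{-1},\qquad \boldsymbol\nu=\omega^{-1}\sum_{i\in B}\mathbf x_i/r_{p(i)},\qquad \mathbf g=\sqrt\omega\,\boldsymbol\nu,\qquad \mathbf z_i=\mathbf x_i-\boldsymbol\nu\quad(i\in B).$$
Then $b/2\le\omega\le b$. The vector $\mathbf g\sim N_d(0,I/d)$ is independent of the collection $\mathcal F$ consisting of the $\mathbf z_i$ and the observations outside $B$.

Put $y=\|\mathbf g\|^2-1$ and $R=a^{-1/2}+\theta$. The coefficients of $\overline B-\boldsymbol\nu$ are $O(\delta/b)$, and vanish when $B$ is pure. Hence (2) and (6) give
$$\|\overline A\|\le C_2R,\qquad |y|\le C_2\theta\sqrt b,\qquad y^+\lesssim Y_B+\theta,\qquad |\langle\overline A,\overline B-\boldsymbol\nu\rangle|\lesssim\delta\theta/\sqrt b.\tag{16}$$

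*Step 1: a direction in which $B$ can move.* Let $t=\varepsilon R/\sqrt b$, and let $\mathbf u$ be the projection of $\overline A$ onto the polyhedron
$$\{\mathbf u:\ \langle\mathbf u,\mathbf x_j\rangle\ge-t\ \ (j\notin B),\quad \langle\mathbf u,\mathbf z_i\rangle\le t\ \ (i\in B)\}.$$
This vector depends only on $\mathcal F$. The polyhedron contains the origin, so $\|\mathbf u\|\le\|\overline A\|$. There are multipliers $\lambda_i\ge0$ such that
$$\overline A-\mathbf u=\sum_{i\in B}\lambda_i\mathbf z_i-\sum_{j\notin B}\lambda_j\mathbf x_j=X\mathbf w,\qquad \langle\mathbf u,X\mathbf w\rangle=t\|\lambda\|_1 .$$
Here $\mathbf w$ is obtained by expanding the $\mathbf z_i$. Thus $\|\mathbf w\|_1\le2\|\lambda\|_1$, $w_j\le0$ on $A$, and $\sum_{i\in B}w_i=0$. By (2), $\|\mathbf w\|_*\lesssim\|X\mathbf w\|+\theta\|\lambda\|_1$, and
$$t\|\lambda\|_1+\|X\mathbf w\|^2=\langle\overline A,X\mathbf w\rangle\le C\theta\|X\mathbf w\|+C\theta R\|\lambda\|_1 .$$
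Since $t\ge\theta R/c_1$, it follows that $\|X\mathbf w\|\lesssim\theta$ and $\|\lambda\|_1\lesssim\theta^2/t\le\theta\sqrt b/\varepsilon$.

In applying (2) to $\langle\boldsymbol\nu,X\mathbf w\rangle$, the diagonal term is $\omega^{-1}\sum_{i\in B}w_i=0$. Therefore
$$|\langle\boldsymbol\nu,\overline A-\mathbf u\rangle|\lesssim\theta\big(\|\mathbf w\|_*+\|\mathbf w\|_1/\sqrt b\big)\lesssim\theta^2/\varepsilon.\tag{17}$$

Set $\tilde{\mathbf u}=\mathbf u/(C_2R)$, which has length at most 1 on the event (2). It suffices to prove that, whenever $A$ and $B$ occur together,
$$\langle\tilde{\mathbf u},\mathbf g\rangle\le2C_*\big(\theta+\theta^2b/\varepsilon+\varepsilon y^+\big)\tag{18}$$
for a constant $C_*$. Indeed, (16)–(18) give
$$J\le C\big(\sqrt{b/a}+\theta\sqrt b\big)\big(\theta+\theta^2b/\varepsilon+\varepsilon y^+\big)+C\eta(b),$$
and the two bounds on $y$ in (16) turn this into (9).

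*Step 2: a translation that preserves the history.* Suppose that (2) holds, $A,B$ occur together, and (18) fails. Then for one of $O(L)$ powers of two $\zeta\in[C_*\theta,2]$,
$$\zeta\le\langle\tilde{\mathbf u},\mathbf g\rangle\le2\zeta,\qquad \theta^2b\le\varepsilon\zeta/C_*,\qquad y\le y_0:=\min\big(\z\zeta/(C_*\varepsilon),\,C_2c_1\big).$$
Call this event $E(A,B,\zeta)$. Put
$$\ell=c_2\zeta,\qquad \tau=C_3\big(\theta^2b+\ell(\varepsilon+\zeta)\big).$$
Choose $C_3$ large, then $c_1,c_2$ small, then $C_*$ large. We have
$$\tau\le C_3(\zeta/C_*+3\ell),\qquad \tau y_0\le C_3\big(\zeta^2/C_*^2+\ell\zeta/C_*+C_2c_1\ell\zeta\big).$$
The constants can thus be chosen so that
$$\tau\le1,\qquad \tau(y_0+3\tau)\le\ell\zeta/2.\tag{19}$$

Take an independent $\mathbf W\sim N_d(0,I/d)$. Keeping $\mathcal F$ fixed, replace $\mathbf g$ by
$$\mathbf g'=\mathbf g-\ell\tilde{\mathbf u}+\sqrt\tau\,\mathbf W .$$
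This translates $B$ by $(\mathbf g'-\mathbf g)/\sqrt\omega$. Given data in $E(A,B,\zeta)$, with probability at least $1/2$ we have $1/2\le\|\mathbf W\|^2\le2$, and $\mathbf W$ has inner product $O(\theta)$ with each of $\mathbf g,\tilde{\mathbf u},\mathbf x_1,\dots,\mathbf x_n$.

In that case, for $i\in B$ and $j\notin B$, the change in $\omega\|\mathbf x_i-\mathbf x_j\|^2$ is
$$\|\mathbf g'-\mathbf g\|^2+2\sqrt\omega\,\langle\mathbf g'-\mathbf g,\mathbf x_i-\mathbf x_j\rangle\ \ge\ \tau/2-C\theta\sqrt{b\tau}-C\ell(\varepsilon+\zeta)>0 .$$
Here we used $\mathbf x_i=\boldsymbol\nu+\mathbf z_i$, the bound $\langle\mathbf u,\mathbf z_i-\mathbf x_j\rangle\le2t$, and the choice of $C_3$. Hence $A$ and $B$ still occur together in the modified sample. Direct expansion also gives
$$\langle\tilde{\mathbf u},\mathbf g'\rangle\ge\zeta/2,\qquad \|\mathbf g'\|^2-1\le y_0+3\tau.\tag{20}$$

*Step 3: change of measure.* Given $\mathcal F$, the law of $\mathbf g'$ is $N_d(-\ell\tilde{\mathbf u},(1+\tau)I/d)$. Since $\log(1+\tau)\ge\tau/(1+\tau)$, the logarithm of its density relative to $N_d(0,I/d)$ is at most
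$$\frac d{2(1+\tau)}\Big(\tau\big(\|\mathbf g'\|^2-1\big)-2\ell\langle\tilde{\mathbf u},\mathbf g'\rangle\Big).$$
On the region (20), inequality (19) bounds this by $-d\ell\zeta/8\le-c_2C_*^2L/8$. Consequently
$$\Pr\big(E(A,B,\zeta)\big)\le2e^{-c_2C_*^2L/8}\,\Pr(A\text{ and }B\text{ occur together}).$$
A hierarchy contains fewer than $2n$ clusters, so the probabilities on the right sum over all pairs $A,B$ to at most $4n^2$. Summing also over $\zeta$, and taking $C_*$ large, completes the proof. □

**Proof of Lemma 4.** Let $M=\lceil C_4QL\rceil$. Fix disjoint nonempty sets $B_1,\dots,B_{2M}$ of size at most $Q$, and put $\mathbf g_j=\sqrt{|B_j|}\,\overline{B_j}$. These are independent centered spherical normal vectors, with coordinate variances between $1/d$ and $2/d$.

By (4), $\theta^2MQ\le1$. Thus (2) implies that the matrix with columns $\mathbf g_1,\dots,\mathbf g_M$ has norm $O(1)$, and that its columns have length at least $1/2$. Condition on any such matrix.

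The $M^2$ variables $G_{ij}=\sqrt d\,\langle\mathbf g_i,\mathbf g_j\rangle$, $i\le M<j$, are then jointly centered normal. Their variances are at least $1/4$, and their covariance matrix has norm $O(1)$. The function
$$F=\Big(\sum_{i,j}\big((G_{ij}-1)^+\big)^2\Big)^{1/2}\ge M^{-1}\sum_{i,j}(G_{ij}-1)^+$$
is 1-Lipschitz and has mean $\gtrsim M$. Gaussian concentration gives $\Pr(F=0)\le e^{-c_3M^2}$, with $c_3$ independent of $C_4$.

There are at most $(n+1)^{2MQ}$ choices of the sets. For large $C_4$, the union bound is at most $e^{-3L}$. □

## References

ACKERMAN, M., BEN-DAVID, S., and LOKER, D. (2010), "Characterization of Linkage-Based Clustering," *Proceedings of the 23rd Conference on Learning Theory.*

ARORA, S., and KANNAN, R. (2005), "Learning Mixtures of Separated Nonspherical Gaussians," *Annals of Applied Probability, 15,* 69–92.

BORYSOV, P., HANNIG, J., and MARRON, J.S. (2014), "Asymptotics of Hierarchical Clustering for Growing Dimension," *Journal of Multivariate Analysis, 124,* 465–479.

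COUILLET, R., and BENAYCH-GEORGES, F. (2016), "Kernel Spectral Clustering of Large Dimensional Data," *Electronic Journal of Statistics, 10,* 1393–1454.

EL KAROUI, N. (2010), "The Spectrum of Kernel Random Matrices," *Annals of Statistics, 38,* 1–50.

FRANÇA, G., RIZZO, M.L., and VOGELSTEIN, J.T. (2021), "Kernel k-Groups via Hartigan's Method," *IEEE Transactions on Pattern Analysis and Machine Intelligence, 43,* 4411–4425.

GAO, L.L., BIEN, J., and WITTEN, D. (2024), "Selective Inference for Hierarchical Clustering," *Journal of the American Statistical Association, 119,* 332–342.

GROSSWENDT, A., RÖGLIN, H., and SCHMIDT, M. (2019), "Analysis of Ward's Method," *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1907.05094.

KIMES, P.K., LIU, Y., HAYES, D.N., and MARRON, J.S. (2017), "Statistical Significance for Hierarchical Clustering," *Biometrics, 73,* 811–821.

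LIAW, C., MEHRABIAN, A., PLAN, Y., and VERSHYNIN, R. (2017), "A Simple Tool for Bounding the Deviation of Random Matrices on Geometric Sets," in *Geometric Aspects of Functional Analysis,* Lecture Notes in Mathematics 2169, Springer, 277–299.

SARKAR, S., and GHOSH, A.K. (2020), "On Perfect Clustering of High Dimension, Low Sample Size Data," *IEEE Transactions on Pattern Analysis and Machine Intelligence, 42,* 2257–2272.

SZÉKELY, G.J., and RIZZO, M.L. (2005), "Hierarchical Clustering via Joint Between-Within Distances: Extending Ward's Minimum Variance Method," *Journal of Classification, 22,* 151–183.

ZHAO, J., HAO, Y., and RASHTCHIAN, C. (2020), "Unsupervised Embedding of Hierarchical Structure in Euclidean Space," arXiv:2010.16055.
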